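# What Entanglement Is Worth in Mean Field Control with Environment States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field control gives tractable policies for large teams, and its guarantees are usually stated against agents that randomize independently. Agents that cannot communicate may nevertheless share entanglement or, in principle, any no-signalling correlation. We determine the leading-order value of these resources in the discrete-time model with environment states of Cui, Tahir, Sinzger and Koeppl. For twice continuously differentiable data, the optimal $N$-agent value in each class equals the mean field value plus $W/N+o(1/N)$, where $W$ solves a second Bellman equation. We need no concavity, no uniqueness of optimizers and no bound on the quantum dimension. For classical agents, the reward in this equation comes from a Wasserstein barycenter problem. For entangled agents it comes from the same problem with every distribution replaced by the Gaussian of equal covariance, which is a semidefinite program. In the motivating scheduling problem with fast servers we obtain all constants in closed form. There, entanglement can remove nearly half of the finite-size loss of the best classical team.

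## I. INTRODUCTION

Cooperative control problems with many interchangeable agents are often approached through mean field control (MFC). Cui, Tahir, Sinzger and Koeppl [1] study a model in which every agent observes a common environment state and a fresh private state, and then acts without communication. They prove that a single shared policy is asymptotically optimal among all tuples of local policies. Related models have error bounds of order $N^{-1/2}$ [2] and general optimality results for symmetric policies [3]. For uncontrolled systems, corrections of order $1/N$ are known as refined mean field approximations [4].

Each time step of the model in [1] is also a Bell experiment: $N$ separated parties receive independent random inputs and must produce outputs. Local policies are therefore not the only way of acting without communication. Entanglement is known to help in small teams [5], [6], [7], entangled policies can be learned [8], and advantages have been found in routing problems [9]. We ask how much a large team can gain in this way, and which feature of the mean field solution determines the gain.

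The closest earlier work concerns permutation-invariant Bell inequalities with two-body correlators [10]. Müller-Rigat et al. [11] derive classical constraints from the positivity of collective covariances, and show that singlets and spin-squeezed states violate them. The classical part of our Lemma 1 is their argument. Chen, Hu and Tura [12] compute large-$N$ quantum values for a family of such inequalities through a semiclassical analysis of squeezed qubits. We are not aware of matching upper and lower bounds that cover all smooth objectives, all finite alphabets and all local dimensions, or of a corresponding no-signalling result.

Our contributions are the following. (i) We find the exact $1/N$ term of the optimal one-step value for classical, entangled and no-signalling teams, and identify the entanglement gain as a difference of two barycenter costs. (ii) We extend the expansion to the discounted problem by dynamic programming. (iii) We evaluate the constants in the scheduling problem of [1], where entanglement gains nothing at this order with two queues but can gain strictly with three.

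## II. SCHEDULING SCENARIO

There are $N$ schedulers and $M$ queues with buffer size $B\ge1$. The environment state is the vector of buffer fillings. In each slot of length $\Delta T$, every scheduler privately learns a random set of accessible queues and selects one of them. The model in [1] also lets a scheduler name an inaccessible queue and then redirects at random. We admit accessible queues only.

Each queue first serves up to a Poisson number of jobs with mean $\beta\Delta T$. Then a Poisson number of jobs with mean $\bar\lambda=\lambda\Delta T>0$ arrives. Each job goes to a uniformly chosen scheduler and on to the queue that this scheduler selected. A job that finds a full buffer is dropped at unit cost.

If a fraction $\nu_j$ of the schedulers selects queue $j$, the arrivals at the queues are independent Poisson variables with means $\bar\lambda\nu_j$. Expected drops and transition probabilities are thus entire functions of $\nu$. In the mean field limit $\nu$ is deterministic. For finite $N$ it fluctuates, and the schedulers can try to reduce these fluctuations by correlating their choices.

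## III. MEAN FIELD CONTROL

We now recall the model of [1] and enlarge its class of policies.

**Notation.** *The sets $\mathcal X,\mathcal U,\mathcal X^0$ are finite and $\mathcal Z=\mathcal X\times\mathcal U$. Functions and measures on $\mathcal Z$ are vectors in $\mathbb R^{\mathcal Z}$ with Euclidean norm $|\cdot|$. For symmetric matrices, $\langle A,D\rangle=\operatorname{tr}(AD)$ and $\preceq$ is the semidefinite order. The diagonal block of $D$ belonging to $x\in\mathcal X$ is $D_{xx}$.*

### A. Finite Agent Model

A decision rule is a kernel $h(u|x)$, and $\mathcal H$ is the set of all decision rules. The joint behavior of the agents in one step is a kernel $p(u_1,\dots,u_N|x_1,\dots,x_N)$, which we call a box.

**Definition 1.** A box is

- *shared* (sh) if it equals $\prod_i h(u_i|x_i)$ for some $h\in\mathcal H$;
- *classical* (cl) if it is a mixture of boxes $\prod_i h^i(u_i|x_i)$;
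- *quantum* (qu) if it equals $\operatorname{tr}\big(\varrho\bigotimes_i E^i_{x_i,u_i}\big)$, where $\varrho$ is a density matrix on a product of $N$ finite-dimensional Hilbert spaces and each $(E^i_{x,u})_u$ is a projective measurement on the $i$-th space;
- *no-signalling* (ns) if, for every set of agents, the law of their actions depends only on their own states.

Each class contains the previous one, and $\bullet$ will denote any of the four. General quantum measurements reduce to projective ones by Naimark dilation. The last three classes are closed under finite mixtures, under permutations of the agents, and under conditioning on the states and actions of some agents.

At time $t$, a policy selects a box as a function of $t$ and the environment state $x^0_t$. The agent states are drawn afresh and i.i.d. from a law $\mu$, which we may assume to have full support. The box then produces the actions. With $z_i=(x_i,u_i)$ and
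$$\mathbb G=\frac1N\sum_{i=1}^N\delta_{z_i},$$
the team earns $r(x^0_t,\mathbb G)$, and the next environment state has law $P^0(\cdot|x^0_t,\mathbb G)$.

Let $V^N_\bullet(x^0)$ be the optimal value with discount factor $\gamma\in(0,1)$ when boxes of class $\bullet$ are allowed. The one-step objective is linear in the box, so $V^N_{\rm cl}$ is the optimum over the asymmetric policy tuples of [1].

### B. Mean Field Model

Put $G_h(x,u)=\mu(x)h(u|x)$. The mean field value satisfies $V^*(x^0)=\max_h f_{x^0}(G_h)$, where
$$f_{x^0}(G)=r(x^0,G)+\gamma\sum_{y^0}P^0(y^0|x^0,G)V^*(y^0).\tag{1}$$
We strengthen the continuity assumption of [1] to a condition that the scheduling scenario satisfies.

**Assumption 1.** The maps $r(x^0,\cdot)$ and $P^0(y^0|x^0,\cdot)$ are restrictions of $C^2$ functions on $\mathbb R^{\mathcal Z}$.

For $h\in\mathcal H$, define
$$C_h=\operatorname{diag}G_h-G_hG_h^\top,\qquad \Sigma_x=\operatorname{diag}h(\cdot|x)-h(\cdot|x)h(\cdot|x)^\top .$$
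Let $\sigma_x(g)$ be the standard deviation of $g(x,u)$ under $u\sim h(\cdot|x)$. Let $T_h$ be the space of vectors $y$ that vanish wherever $h$ does and satisfy $\sum_u y(x,u)=0$ for all $x$.

Under the shared rule $h$ we have $N\operatorname{Cov}\mathbb G=C_h$. The following sets will describe how much of this covariance each class can remove.

**Definition 2.** Put $\mathcal D_{\rm sh}(h)=\{0\}$ and
$$\begin{aligned}
\mathcal D_{\rm cl}(h)&=\{\operatorname{Cov}G_a:\ a\text{ a randomly drawn deterministic rule with }\mathbb Ea=h\},\\
\mathcal D_{\rm qu}(h)&=\{D\succeq0:\ D_{xx}=\mu(x)^2\Sigma_x\text{ for all }x\},\\
\mathcal D_{\rm ns}(h)&=\Big\{D=D^\top:\ \operatorname{ran}D\subseteq T_h,\ \ g^\top Dg\le\Big(\sum_x\mu(x)\sigma_x(g)\Big)^2\text{ for all }g\Big\}.
\end{aligned}$$

We have $\mathcal D_{\rm cl}\subseteq\mathcal D_{\rm qu}\subseteq\mathcal D_{\rm ns}$. The second inclusion is the triangle inequality for the seminorm $(g^\top Dg)^{1/2}$. By Jensen's inequality, $D\preceq C_h$ for every $D\in\mathcal D_{\rm ns}(h)$.

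For $f\in C^2(\mathbb R^{\mathcal Z})$, let $f^*=\max_hf(G_h)$ and let $\mathcal H_f$ be the set of maximizers. At $h\in\mathcal H_f$, the gradient of $f$ is orthogonal to $T_h$ and the Hessian is negative semidefinite on $T_h$. Define
$$c_\bullet(f,h)=\frac12\sup_{D\in\mathcal D_\bullet(h)}\big\langle\nabla^2f(G_h),\,C_h-D\big\rangle.\tag{2}$$
This quantity is bounded on $\mathcal H_f$. Indeed, write the restriction of $-\nabla^2f$ to $T_h$ as $\sum_kg_kg_k^\top$ with $g_k\in T_h$. Then $\langle-\nabla^2f,D\rangle\le\sum_kg_k^\top C_hg_k$, and each $\mathcal D_\bullet(h)$ contains a positive semidefinite matrix.

## IV. SECOND-ORDER OPTIMALITY

We begin with the constraints that every box obeys. The no-signalling argument is in the spirit of macroscopic locality [13].

**Lemma 1.** *Let $p$ be a permutation-invariant no-signalling box with $N>|\mathcal X|$. Define $h$ by $\mathbb E\mathbb G=G_h$, and put $D_p=C_h-N\operatorname{Cov}\mathbb G$.*

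*(i) If $g(x,u)$ depends only on $x$, then $D_pg=0$.*

*(ii) For all $g$, we have $g^\top D_pg\le\frac{N}{N-|\mathcal X|}\big(\sum_x\mu(x)\sigma_x(g)\big)^2$.*

*(iii) If $p$ belongs to the class $\bullet\in\{\mathrm{cl},\mathrm{qu}\}$, then $D_p\preceq D$ for some $D\in\mathcal D_\bullet(h)$.*

*Proof.* By permutation invariance,
$$g^\top D_pg'=-(N-1)\operatorname{Cov}\big(g(z_1),g'(z_2)\big).\tag{3}$$
No-signalling makes $x_1$ independent of $z_2$, which gives (i).

For (ii), abbreviate $\sigma_x=\sigma_x(g)$. Let $k_{xy}$ be the covariance of $g(z_1)$ and $g(z_2)$ given $x_1=x$ and $x_2=y$. The conditional means are functions of $x_1$ and $x_2$ respectively, so
$$\operatorname{Cov}(g(z_1),g(z_2))=\sum_{x,y}\mu(x)\mu(y)k_{xy}.$$
Giving all agents the state $x$ shows that $k_{xx}\ge-\sigma_x^2/(N-1)$. Next, form disjoint groups of sizes $n_x\ge1$ and give the state $x$ to group $x$. The $\mu$-weighted sum of the group averages of $g$ has variance
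$$\sum_{x,y}\mu(x)\mu(y)k_{xy}+\sum_x\mu(x)^2\,\frac{\sigma_x^2-k_{xx}}{n_x}\ \ge\ 0 .$$
Hence $g^\top D_pg\le N\sum_x\mu(x)^2\sigma_x^2/n_x$. If all $\sigma_x$ vanish we are done. Otherwise take $n_x=\lfloor(N-|\mathcal X|)\alpha_x\rfloor+1$, where $\alpha$ is the probability vector proportional to $\mu(x)\sigma_x$.

For (iii), let $p$ be quantum and let
$$F_i=\sum_{x,u}\mu(x)g(x,u)\big(E^i_{x,u}-h(u|x)I\big)$$
act on the $i$-th factor. For $i\ne j$, $\operatorname{tr}(\varrho F_iF_j)$ is the covariance of $g(z_i)$ and $g(z_j)$. Expanding $\operatorname{tr}(\varrho(\sum_iF_i)^2)\ge0$ and using (3) gives
$$g^\top D_pg\le\frac1N\sum_i\operatorname{tr}(\varrho F_i^2)=:g^\top Dg .$$
The matrix $D$ is positive semidefinite. If $g$ is supported on one state $x$, projectivity gives $g^\top Dg=\mu(x)^2\sigma_x^2$. Thus $D\in\mathcal D_{\rm qu}(h)$.

A classical box is generated by jointly drawn deterministic rules $a^1,\dots,a^N$. The same calculation with $a^i(u|x)$ in place of $E^i_{x,u}$ gives $D=\operatorname{Cov}G_{a^J}$, where $J$ is an independent uniform index. ∎

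Next we show that these constraints are asymptotically attained. The quantum construction combines measurements built from Gram vectors, as in [14], [15], with spin squeezing [16]. The no-signalling construction uses a signed mixture of product boxes, a representation known from [17]. The main task there is to keep every probability nonnegative.

**Lemma 2.** *Let $h\in\mathcal H$, $D\in\mathcal D_\bullet(h)$ and $\eta>0$. For all large $N$ there are boxes of class $\bullet$ under which $\xi_N=\sqrt N(\mathbb G-G_h)$ satisfies*
$$\mathbb E\xi_N\in T_h,\qquad \sup_N\mathbb E|\xi_N|^4<\infty,\qquad \limsup_N\big\|\mathbb E\xi_N\xi_N^\top-(C_h-D)\big\|\le\eta .$$

*Proof.* None of our boxes will use an action with $h(u|x)=0$, which implies the first property. The shared case is immediate, and so is the case $T_h=\{0\}$.

*Classical boxes.* Let $D=\operatorname{Cov}G_a$, where $a$ has law $w$. Assign each rule $a$ in the support of $w$ to $Nw(a)+O(1)$ agents. Then $\mathbb E\xi_N\to0$, the fourth moments are bounded by independence, and the covariance tends to $\sum_aw(a)C_a=C_h-D$.

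*Quantum boxes.* Let $k=\operatorname{rank}D$. Choose $v_{x,u}\in\mathbb R^k$ such that the vectors $\mu(x)v_{x,u}$ have Gram matrix $D$. Each agent holds the space $\mathbb Ce_0\oplus\mathbb C^k$. Put
$$w_{x,u}=h(u|x)e_0+v_{x,u}.$$
The condition on $D_{xx}$ shows that, for fixed $x$, these vectors are orthogonal, have squared norms $h(u|x)$ and sum to $e_0$. Let $E_{x,u}$ project onto $w_{x,u}$. Add the projection onto the orthogonal complement of their span to one action with $h(u|x)>0$. This gives a projective measurement with $E_{x,u}e_0=w_{x,u}$.

For $F(g)=\sum_{x,u}\mu(x)g(x,u)E_{x,u}$ we then have
$$F(g)e_0=\langle g,G_h\rangle e_0+v(g),\qquad |v(g)|^2=g^\top Dg,$$
where $v(g)=\sum_{x,u}\mu(x)g(x,u)v_{x,u}$. The agents share the normalization of the nonzero vector
$$\Psi=\int_{[-L,L]^k}e^{-|b|^2/2}\,\psi_b^{\otimes N}\,db,\qquad \psi_b=e_0+\frac{\mathrm i\,b}{\sqrt N}.$$

Adding a constant to $g$ does not change $\langle g,\xi_N\rangle$, so assume $\langle g,G_h\rangle=0$. We have
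$$\mathbb Ee^{\langle g,\xi_N\rangle}=\frac{\langle\Psi,F(e^{g/\sqrt N})^{\otimes N}\Psi\rangle}{\langle\Psi,\Psi\rangle}.$$
Uniformly for $b,b'\in[-L,L]^k$,
$$\langle\psi_b,F(e^{g/\sqrt N})\psi_{b'}\rangle=1+\frac{b\cdot b'+\mathrm i(b'-b)\cdot v(g)+\frac12g^\top C_hg}{N}+O(N^{-3/2}).$$
Taking $N$-th powers and integrating yields
$$\mathbb Ee^{\langle g,\xi_N\rangle}\to e^{g^\top C_hg/2}\ \mathbb Ee^{\mathrm i(b'-b)\cdot v(g)},$$
where $(b,b')$ has density proportional to $e^{-|b-b'|^2/2}$ on $[-L,L]^{2k}$.

The moment generating functions converge everywhere, so all moments converge. The coordinates of $b'-b$ are independent with density proportional to $(2L-|t|)_+e^{-t^2/2}$. Their variance $s_L$ tends to one as $L\to\infty$. Since $\mathbb E\xi_N\xi_N^\top\to C_h-s_LD$, a large $L$ suffices.

*No-signalling boxes.* For each $x$, choose an orthonormal basis of the centered functions in $L^2(h(\cdot|x))$. Collect its values in a vector $\chi(x,u)$, placed in the $x$-th block of $\mathbb R^k$, where now $k=\dim T_h$. For bounded $b\in\mathbb R^k$ and large $N$,
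$$h_b(u|x)=h(u|x)\Big(1+\frac{b\cdot\chi(x,u)}{\sqrt N}\Big)$$
is a decision rule. We have $G_{h_b}=G_h+Kb/\sqrt N$ for a linear bijection $K:\mathbb R^k\to T_h$, and Parseval's identity gives $|(K^\top g)_x|=\mu(x)\sigma_x(g)$. Fix a small $\delta>0$ and write $(1-\delta)D=K\tilde DK^\top$. Then
$$t^\top\tilde Dt\le(1-\delta)\Big(\sum_x|t_x|\Big)^2\qquad\text{for all }t\in\mathbb R^k.\tag{4}$$

We seek a bounded, compactly supported, signed density $s$ with $\int s=1$ and with $\int bb^\top s(b)\,db$ arbitrarily close to $-\tilde D$, such that
$$p(u_1,\dots,u_N|x_1,\dots,x_N)=\int\prod_ih_b(u_i|x_i)\,s(b)\,db\tag{5}$$
is nonnegative for large $N$. This will prove the lemma. By linearity, (5) is normalized and no-signalling. Under the shared rule $h_b$, the fourth moments of $\xi_N$ are bounded and its second moment tends to $C_h+Kbb^\top K^\top$, uniformly for bounded $b$.

For $\alpha\in[0,\infty)^{\mathcal X}$ and $y\in\mathbb R^k$, define
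$$\Phi_s(\alpha,y)=\int\exp\Big(b\cdot y-\frac12\sum_x\alpha_x|b_x|^2\Big)s(b)\,db .$$
We first make $\Phi_s$ positive and then pass to (5).

*Step 1: a density with unbounded support.* Let $\delta'=\delta/|\mathcal X|$ and $\mathcal A=\{\alpha:\alpha_x\ge\delta',\ \sum_x\alpha_x=1+\delta\}$. For $\alpha\in\mathcal A$ put $q_\alpha(t)=\sum_x|t_x|^2/\alpha_x$, and let $\varphi_\alpha$ be the Gaussian density with Fourier transform $e^{-q_\alpha/2}$. Completing the square shows that $\Phi_s(\alpha,\cdot)>0$ if and only if $s*\varphi_\alpha>0$. By (4) and the Cauchy–Schwarz inequality,
$$q_\alpha(t)-t^\top\tilde Dt\ge\delta^2q_\alpha(t).\tag{6}$$

Let $\theta$ be a smooth, even, compactly supported cutoff that equals one near zero. Let $s_0$ be the real Schwartz function with Fourier transform $e^{t^\top\tilde Dt/2}\theta(t/L)$. It has mass one and second moment $-\tilde D$. By (6), as $L\to\infty$, the function $s_0*\varphi_\alpha$ converges in the Schwartz space to a Gaussian density, uniformly in $\alpha\in\mathcal A$.

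Put $\tau(b)=(1+|b|)^{-k-3}$. Given $\epsilon>0$, we can therefore choose $L$ with $s_0*\varphi_\alpha\ge-\epsilon\tau$ for all $\alpha\in\mathcal A$. Since $\tau(b-b')\ge\tau(b)\tau(b')$, we also have $\tau*\varphi_\alpha\ge c\tau$, with $c>0$ independent of $\alpha$ and $\epsilon$. Consequently,
$$s_1=s_0+(2\epsilon/c)\tau$$
satisfies $\Phi_{s_1}>0$ on $\mathcal A\times\mathbb R^k$. Its mass and second moment differ from those of $s_0$ by $O(\epsilon)$. Moreover, $s_1>0$ outside a ball of some radius $R_0$.

*Step 2: truncation.* Let $s=s_1\mathbf 1_{\{|b|\le R\}}$ with $R\ge R_0+3$. Suppose that $\omega$ is locally bounded and that $|\omega|\le C_0$ on the ball of radius $R_0+3$. Then
$$\int e^{b\cdot y+\omega(b)}s(b)\,db>0\qquad\text{whenever }|y|\ge Y(C_0),\tag{7}$$
for a threshold $Y(C_0)$ independent of $R$. Indeed, the negative part of the integral is $O(e^{R_0|y|})$. The unit ball centered at $(R_0+2)y/|y|$ contributes at least a positive constant times $e^{(R_0+1)|y|}$.

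For bounded $y$ and $\alpha\in\mathcal A$, we have $\Phi_s\to\Phi_{s_1}$ uniformly as $R\to\infty$. By compactness and (7), $\Phi_s>0$ on $\mathcal A\times\mathbb R^k$ for all large $R$. Fix a large $R$ and normalize $s$. If $\alpha$ is any probability vector and $\mathcal N$ is a standard Gaussian vector, then
$$\Phi_s(\alpha,y)=\mathbb E\,\Phi_s\big(\alpha+\delta'\mathbf 1,\ y+\sqrt{\delta'}\,\mathcal N\big)>0.\tag{8}$$

*Step 3: finite $N$.* Fix states and actions with $\prod_ih(u_i|x_i)>0$. Let $\alpha$ be the empirical state distribution and $y=N^{-1/2}\sum_i\chi(z_i)$. Uniformly in these data and in $|b|\le R$,
$$\prod_i\frac{h_b(u_i|x_i)}{h(u_i|x_i)}=\exp\Big(b\cdot y-\frac1{2N}\sum_i(b\cdot\chi(z_i))^2+O(N^{-1/2})\Big).$$
By (7), the integral (5) is positive when $|y|$ exceeds a threshold independent of $N$.

Suppose $|y|$ is below this threshold. The function $u\mapsto(b\cdot\chi(x,u))^2-|b_x|^2$ is centered under $h(\cdot|x)$. It is therefore a linear combination of the coordinates of $\chi(x,u)$, with bounded coefficients. It follows that
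$$\frac1N\sum_i(b\cdot\chi(z_i))^2=\sum_x\alpha_x|b_x|^2+O(N^{-1/2}).$$
Thus (5), divided by $\prod_ih(u_i|x_i)$, equals $\Phi_s(\alpha,y)+O(N^{-1/2})$. By (8) and compactness, this is positive for large $N$. ∎

Under a correlated box, $\mathbb G$ need not concentrate, so Lemma 1 cannot be inserted directly into a Taylor expansion. We first condition on a small fraction of the agents, as in de Finetti arguments [18]. The proof shows that removing these agents costs only a small multiple of $1/N$.

**Theorem 1.** *Let $f\in C^2(\mathbb R^{\mathcal Z})$ and let $\ell$ be continuous. For each of the four classes,*
$$\sup_{p\in\bullet}\mathbb E\Big[f(\mathbb G)+\frac{\ell(\mathbb G)}N\Big]=f^*+\frac1N\sup_{h\in\mathcal H_f}\big\{\ell(G_h)+c_\bullet(f,h)\big\}+o(1/N).$$

*Proof.* For the lower bound, fix $h\in\mathcal H_f$ and $D\in\mathcal D_\bullet(h)$, take the boxes of Lemma 2 and expand $f$ at $G_h$. The linear term has mean zero because $\mathbb E\xi_N\in T_h$. The fourth moment bound makes the expected remainder $o(1/N)$. Now let $\eta\to0$ and optimize over $h$ and $D$.

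For shared boxes, the upper bound follows from compactness of $\mathcal H$ and the uniform expansion
$$\mathbb Ef(\mathbb G)=f(G_h)+\frac1{2N}\langle\nabla^2f(G_h),C_h\rangle+o(1/N).$$
For the other classes, choose permutation-invariant boxes within $N^{-2}$ of the supremum. Pass to a subsequence on which
$$S_N=N(\mathbb Ef(\mathbb G)-f^*)+\mathbb E\ell(\mathbb G)$$
tends to its limit superior. By the lower bound, $S_N$ is bounded below.

*Step 1: removing agents.* Fix $\epsilon\in(0,1/4)$ and put $n=\lceil\epsilon N\rceil$ and $N'=N-n$. Let $\mathbb G''$ be the empirical distribution of the first $n$ agents, and $\mathbb G'$ that of the others. Given $\mathbb G$, the first $n$ pairs are a sample without replacement. The expectation of a continuous convex function of a sample sum is at most its value under sampling with replacement [19, Thm. 4]. Hence
$$\mathbb E\big[(\mathbb G''(z)-\mathbb G(z))^2\,\big|\,\mathbb G\big]\le\frac{\mathbb G(z)}n,\qquad \mathbb E|\mathbb G''-\mathbb G|^4=O(n^{-2}).\tag{9}$$
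We also have $\mathbb E[\mathbb G'|\mathbb G]=\mathbb G$ and $\mathbb G'-\mathbb G=\frac n{N'}(\mathbb G-\mathbb G'')$. A Taylor expansion at $\mathbb G$ therefore gives, for large $N$,
$$|\mathbb Ef(\mathbb G')-\mathbb Ef(\mathbb G)|\le C\epsilon/N.\tag{10}$$
Here and below, $C$ does not depend on $\epsilon$.

*Step 2: conditioning.* Let $\mathcal F$ be generated by $z_1,\dots,z_n$. Given $\mathcal F$, the remaining states are still i.i.d. with law $\mu$, by no-signalling. The remaining agents use a permutation-invariant box of class $\bullet$. Define a random rule $h_N$ and a random matrix $\Lambda_N$ by
$$G_{h_N}=\mathbb E[\mathbb G'|\mathcal F],\qquad \Lambda_N=N'\operatorname{Cov}(\mathbb G'|\mathcal F).$$
Since $\mathbb G''$ is $\mathcal F$-measurable, (9) gives, for fixed $\epsilon$,
$$\mathbb E|\mathbb G'-G_{h_N}|^4\le16\,\mathbb E|\mathbb G'-\mathbb G''|^4=O(N^{-2}).$$
Thus $\Lambda_N$ is bounded in $L^2$, the difference $\mathbb G-G_{h_N}$ tends to zero in probability, and
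$$\mathbb Ef(\mathbb G')=\mathbb Ef(G_{h_N})+\frac1{2N'}\mathbb E\langle\nabla^2f(G_{h_N}),\Lambda_N\rangle+o(1/N).\tag{11}$$
Along a further subsequence, $(h_N,\Lambda_N)$ converges in law to some $(h,\Lambda)$. Because $S_N$ is bounded below, (10) and (11) force $\mathbb E[f^*-f(G_{h_N})]\to0$. So $h\in\mathcal H_f$ almost surely.

*Step 3: the limiting covariance.* Fix $z\in\mathcal Z$. Let $\vartheta:[0,1]\to[0,1]$ be continuous, with $\vartheta(0)=1$ and support in $[0,\delta]$. Then
$$\begin{aligned}
\mathbb E[\vartheta(G_{h_N}(z))\Lambda_N(z,z)]&\le N'\,\mathbb E\big[\vartheta(G_{h_N}(z))(\mathbb G'(z)-\mathbb G''(z))^2\big]\\
&=N'\,\mathbb E\big[\vartheta(\mathbb G(z))(\mathbb G'(z)-\mathbb G''(z))^2\big]+o(1)\\
&\le C\delta/\epsilon+o(1).
\end{aligned}$$
The equality uses the Cauchy–Schwarz inequality and the fourth moment bound. The last line uses the first part of (9). Letting $N\to\infty$ and then $\delta\to0$ shows that, almost surely, $\Lambda(z,z)=0$ whenever $G_h(z)=0$. As $\Lambda\succeq0$, the whole row then vanishes.

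Together with Lemma 1(i), this shows that $D=C_h-\Lambda$ has range in $T_h$. In the no-signalling case, Lemma 1(ii) passes to the limit and gives $D\in\mathcal D_{\rm ns}(h)$. In the other two cases the graph of $\mathcal D_\bullet$ is compact, so Lemma 1(iii) passes to the limit. In every case, $D\preceq D'$ for some $D'\in\mathcal D_\bullet(h)$. The Hessian is negative semidefinite on $T_h$, so almost surely
$$\langle\nabla^2f(G_h),\Lambda\rangle\le\langle\nabla^2f(G_h),C_h-D'\rangle\le2c_\bullet(f,h).$$

Finally, (10), (11), the bound $f(G_{h_N})\le f^*$ and the uniform integrability of $\Lambda_N$ yield
$$\lim S_N\le\sup_{h\in\mathcal H_f}\Big\{\ell(G_h)+\frac{c_\bullet(f,h)}{1-\epsilon}\Big\}+C\epsilon .$$
Since $c_\bullet$ is bounded, we may let $\epsilon\to0$. ∎

**Remark.** *Consider a permutation-invariant Bell expression with fixed coefficients and correlators of order at most $k$. After division by $N^k$, it equals $\mathbb E[f(\mathbb G)+\ell(\mathbb G)/N]+O(N^{-2})$ under uniform inputs, for polynomials $f$ and $\ell$. Theorem 1 therefore gives the two leading orders of its classical, quantum and no-signalling bounds.*

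To interpret the quantum constant, fix $h\in\mathcal H_f$ and a matrix $A$ with $|Ay|^2=-y^\top\nabla^2f(G_h)y$ on $T_h$. Let $\zeta_x=\delta_{(x,u)}-\mathbb E\delta_{(x,u)}$ with $u\sim h(\cdot|x)$. Let $\rho_x$ be the law of $A\zeta_x$, and let $\tilde\rho_x$ be the centered Gaussian law with the same covariance. With $W_2$ the quadratic Wasserstein distance, the barycenter cost [20] of a family $\rho=(\rho_x)$ is
$$\mathcal B(\rho)=\inf_\pi\sum_x\mu(x)W_2^2(\rho_x,\pi).$$

**Corollary 1.** *The entanglement gain is*
$$c_{\rm qu}(f,h)-c_{\rm cl}(f,h)=\tfrac12\big(\mathcal B(\rho)-\mathcal B(\tilde\rho)\big).$$

*Proof.* The set $\mathcal D_{\rm cl}(h)$ consists of the covariances of $\bar Y=\sum_x\mu(x)Y_x$, where $(Y_x)$ ranges over couplings of the $\zeta_x$. The set $\mathcal D_{\rm qu}(h)$ has the same description with each $\zeta_x$ replaced by the centered Gaussian of equal covariance. In both cases $\langle-\nabla^2f,D\rangle=\mathbb E|A\bar Y|^2$, and every coupling of the images under $A$ lifts to a coupling of the $Y_x$.

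Glue optimal transport plans along $\pi$, and use that the weighted mean minimizes the weighted squared distance. This gives the multi-marginal formula of [20],
$$\mathcal B=\sum_x\mu(x)\mathbb E|AY_x|^2-\max\mathbb E|A\bar Y|^2 .$$
The first term is the same for $\rho$ and $\tilde\rho$. ∎

The gain is thus the slack in the barycentric form of Gelbrich's inequality [21], and $\mathcal B(\tilde\rho)$ is a Bures–Wasserstein barycenter cost. For two actions and $h\equiv1/2$, the classical problem (2) contains maximum cut, and entangled agents attain its standard semidefinite relaxation.

Call $h$ *generic* if every matrix in $\mathcal D_{\rm cl}(h)$ has rank $\dim T_h$. Otherwise $h$ lies in the affine hull of a set of vertices that does not span its face of $\mathcal H$. The non-generic rules therefore form a null set in each face.

**Corollary 2.** *Let $h\in\mathcal H_f$. Say that two states interact if $y^\top\nabla^2f(G_h)y'\ne0$ for some $y,y'\in T_h$ supported on the first and second state respectively.*

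*(i) If no two distinct states interact, then $c_{\rm cl}=c_{\rm qu}=c_{\rm ns}$ at $(f,h)$.*

*(ii) If two distinct states interact and $h$ is generic, then $c_{\rm qu}>c_{\rm cl}$ at $(f,h)$.*

*Proof.* In case (i), the restriction of $-\nabla^2f$ to $T_h$ is $\sum_kg_kg_k^\top$, with each $g_k$ supported on a single state $x_k$. On $\mathcal D_{\rm ns}(h)$ we have $g_k^\top Dg_k\le\mu(x_k)^2\sigma_{x_k}(g_k)^2$, with equality on $\mathcal D_{\rm cl}(h)$.

In case (ii), take an optimal $D$ in the compact set $\mathcal D_{\rm cl}(h)$. It is positive definite on $T_h$. Hence $D\pm t(yy'^\top+y'y^\top)\in\mathcal D_{\rm qu}(h)$ for small $t>0$, and one of the two signs improves (2). ∎

Entanglement can also change the order of the finite-size loss. Let $\mu$ be uniform on $\{1,2\}$, let $\mathcal U=\{0,1\}$, and set $h(1|1)=1/2$ and $h(1|2)=1/5$. Put $g(1,\cdot)=(-1,1)$, $g(2,\cdot)=(-1/2,2)$ and
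$$f(G)=-\langle g,G\rangle^2-|G-G_h|^4 .$$
Then $\mathcal H_f=\{h\}$. In both states, $g$ has mean zero and variance one. The largest covariance under a coupling of these two laws is $5(1/5-1/10)=1/2$, while for Gaussians it is one. So $c_{\rm cl}=-1/4$ and $c_{\rm qu}=0$. The best classical team loses $(1/4+o(1))/N$, and the best entangled team loses $o(1/N)$.

## V. DYNAMIC PROGRAMMING PRINCIPLE

Let $\mathcal H^*(x^0)=\mathcal H_{f_{x^0}}$ be the set of optimal mean field rules at $x^0$, with $f_{x^0}$ as in (1). Since $c_\bullet$ is bounded, the Bellman equation
$$W_\bullet(x^0)=\sup_{h\in\mathcal H^*(x^0)}\Big\{c_\bullet(f_{x^0},h)+\gamma\sum_{y^0}P^0(y^0|x^0,G_h)W_\bullet(y^0)\Big\}\tag{12}$$
has a unique solution by the contraction principle.

**Theorem 2.** *Under Assumption 1, for each of the four classes,*
$$V^N_\bullet=V^*+\frac{W_\bullet}N+o(1/N).$$
*The right-hand side is attained up to $o(1/N)$ by stationary policies. In the quantum case, local dimension $|\mathcal X|(|\mathcal U|-1)+1$ suffices.*

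*Proof.* The $N$-agent problem is a discounted Markov decision process with finite state space $\mathcal X^0$, whose actions are boxes. Its value is the fixed point of its Bellman operator $\mathcal T_N$, which is a $\gamma$-contraction in the supremum norm [22].

Put $\hat V=V^*+W_\bullet/N$. Apply Theorem 1 with $f=f_{x^0}$ and $\ell(G)=\gamma\sum_{y^0}P^0(y^0|x^0,G)W_\bullet(y^0)$. By (12), $\|\mathcal T_N\hat V-\hat V\|_\infty=o(1/N)$, and therefore
$$\|V^N_\bullet-\hat V\|_\infty\le\frac{\|\mathcal T_N\hat V-\hat V\|_\infty}{1-\gamma}=o(1/N).$$

For each $x^0$, a diagonal sequence of the boxes from Lemma 2 attains the expansion in Theorem 1. The same contraction estimate applies to the operator of the resulting stationary policy. In the quantum case these boxes have local dimension $\operatorname{rank}D+1\le\dim T_h+1$. ∎

**Corollary 3.** *Suppose that the optimal mean field rule is unique in every environment state. Let $(x^0_t)$ be the optimally controlled mean field chain started at $x^0$, and let $\rho^t,\tilde\rho^t$ be the families of Corollary 1 at $x^0_t$. Then*
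$$\lim_{N\to\infty}N\big(V^N_{\rm qu}(x^0)-V^N_{\rm cl}(x^0)\big)=\frac12\,\mathbb E\sum_{t\ge0}\gamma^t\big(\mathcal B(\rho^t)-\mathcal B(\tilde\rho^t)\big).$$
*The limit is positive if the chain can reach a state at which Corollary 2(ii) applies.*

*Proof.* Under uniqueness, (12) is linear. Subtract the classical equation from the quantum one and apply Corollaries 1 and 2. ∎

## VI. SCHEDULING RESULTS

Theorem 2 covers the scheduling scenario for all parameters and access distributions. The experiments of [1] use two queues. In that case only schedulers with access to both queues have a choice, so no two distinct states interact. Corollary 2(i) gives $W_{\rm cl}=W_{\rm qu}=W_{\rm ns}$.

Now let each access set be a uniformly random $d$-subset of the $M$ queues, where $2\le d\le M-1$. Define
$$\kappa_{\rm sh}=1-\frac1M,\qquad \kappa_{\rm cl}=1-\sum_{j=1}^Mp_j^2\quad\text{with }p_j=\binom{M-j}{d-1}\Big/\binom Md,$$
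$$\kappa_{\rm qu}=1-\frac1M-\frac{(d-1)^2}{d(M-1)},\qquad \kappa_{\rm ns}=1-\frac dM .$$

**Theorem 3.** *Let $\Theta=\bar\lambda^2\,\mathbb P(\mathrm{Poi}(\bar\lambda/M)=B-1)$. For every initial buffer filling $x^0$,*
$$\lim_{\beta\to\infty}\lim_{N\to\infty}N\big(V^*(x^0)-V^N_\bullet(x^0)\big)=\frac{\Theta\,\kappa_\bullet}{2(1-\gamma)} .$$
*Moreover, $\kappa_{\rm sh}>\kappa_{\rm cl}>\kappa_{\rm qu}>\kappa_{\rm ns}$. Hence, for every sufficiently large finite $\beta$, the four values are strictly separated at order $1/N$.*

*Proof.* Let $g_j$ be the indicator of selecting queue $j$. For a rule $h$ and $D\in\mathcal D_\bullet(h)$, put $\nu_j=\langle g_j,G_h\rangle$ and
$$\kappa(h,D)=\sum_jg_j^\top(C_h-D)g_j=1-|\nu|^2-\sum_jg_j^\top Dg_j .$$
Let $\bar h$ select uniformly among the accessible queues. We first prove that
$$\kappa(h,D)\ge\kappa_\bullet-\big(|\nu|^2-1/M\big),\tag{13}$$
with equality for $\bar h$ and a suitable $D$. The shared case is immediate. Below, $S$ denotes an access set and $\mathbb E_S$ the average over $S$. For every rule,
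$$\sum_j\sigma_S(g_j)^2=1-|h(\cdot|S)|^2\le1-1/d.\tag{14}$$

*Classical boxes.* If $D=\operatorname{Cov}G_a$ and $\nu^a$ is the load vector of $a$, then $\kappa(h,D)=1-\mathbb E|\nu^a|^2$. Any $j$ queues receive total load at most the probability that $S$ meets them, which is $p_1+\dots+p_j$. So $\nu^a$ is majorized by $p$, and $|\nu^a|^2\le|p|^2$. Equality holds for a rule that selects the first accessible queue in a priority list. A uniformly random list, as in min-wise hashing [23], has mean $\bar h$.

*Quantum boxes.* By the Gaussian description in the proof of Corollary 1, we have $\sum_jg_j^\top Dg_j=\mathbb E|\bar Z|^2$ with $\bar Z=\mathbb E_SZ_S$. Here $Z_S\in\mathbb R^M$ is a centered random vector that is supported on $S$ and has coordinate sum zero. By (14), $\mathbb E|Z_S|^2\le1-1/d$.

Let $P_S$ project onto the zero-sum vectors supported on $S$. By symmetry and comparison of traces, $\mathbb E_SP_S$ acts on zero-sum vectors as multiplication by $(d-1)/(M-1)$. Therefore
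$$\mathbb E|\bar Z|^2=\mathbb E\,\mathbb E_S\langle P_S\bar Z,Z_S\rangle\le\Big(\frac{d-1}{M-1}\,\mathbb E|\bar Z|^2\Big)^{1/2}\Big(1-\frac1d\Big)^{1/2},\tag{15}$$
which gives (13). Equality holds for $\bar h$ and $Z_S=P_S\mathcal N/\sqrt d$, where $\mathcal N$ is one standard Gaussian vector common to all $S$.

*No-signalling boxes.* Since $\sigma_S(g_j)=0$ unless $j\in S$,
$$g_j^\top Dg_j\le\big(\mathbb E_S\sigma_S(g_j)\big)^2\le\frac dM\,\mathbb E_S\sigma_S(g_j)^2 .$$
By (14), the sum over $j$ is at most $(d-1)/M$, which gives (13).

For equality, draw independent access sets $S,S'$. Let $(J,J')$ be a maximal coupling of the uniform laws on them, and define a symmetric matrix $D$ by
$$g^\top Dg=\mathbb E\operatorname{Cov}\big(g(S,J),g(S',J')\,\big|\,S,S'\big).$$
This form is unchanged when a function of the state is added to $g$. The Cauchy–Schwarz inequality then gives $D\in\mathcal D_{\rm ns}(\bar h)$. Finally,
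$$\sum_jg_j^\top Dg_j=\mathbb E|S\cap S'|\,\Big(\frac1d-\frac1{d^2}\Big)=\frac{d-1}M .$$

*Strict inequalities.* We have $\kappa_{\rm sh}>\kappa_{\rm cl}$ because $p$ is not uniform, and $\kappa_{\rm qu}>\kappa_{\rm ns}$ because $1<d<M$. The bound (15) also applies to the classical coupling given by a random priority list, so $\kappa_{\rm cl}\ge\kappa_{\rm qu}$. Equality would force $Z_S=cP_S\bar Z$ for some constant $c$, for every list and every $S$. Take the list $1,\dots,M$ and three access sets, containing $\{1,2\}$, $\{1,M\}$, and $\{2,M\}$ but not $1$. We would obtain
$$c(p_1-p_2)=c(p_1-p_M)=c(p_2-p_M)=1,$$
which is impossible.

*The limit of fast service.* The reward and the transition probabilities are finite mixtures, over the fillings left after service, of fixed entire functions of $\nu$. As $\beta\to\infty$, the weight of the empty filling tends to one. The Bellman equation then shows that $V^*(x^0)-V^*(y^0)\to0$ for all $x^0,y^0$. Up to an additive constant, $f_{x^0}$ therefore converges in $C^2$ on bounded sets, as a function of $\nu$, to
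$$-\sum_j\phi(\bar\lambda\nu_j),\qquad \phi(t)=\mathbb E(\mathrm{Poi}(t)-B)_+ .$$
Since $\phi''(t)=\mathbb P(\mathrm{Poi}(t)=B-1)$, this limit is uniquely maximized on the simplex at the uniform vector, where its Hessian is $-\Theta I$. All optimal load vectors thus tend to the uniform one. Because $C_h-D\succeq0$, we get
$$\langle\nabla^2f_{x^0}(G_h),C_h-D\rangle=-(\Theta+o(1))\,\kappa(h,D)\tag{16}$$
uniformly over $h\in\mathcal H^*(x^0)$ and $D\in\mathcal D_\bullet(h)$.

It remains to show that optimal rules attain (13) in the limit. As $d\ge2$, the load map sends $T_{\bar h}$ onto the zero-sum vectors. An optimal load vector is therefore realized by a rule $h=(1-t)\bar h+th'$ with $t\to0$. This rule is optimal because $f_{x^0}$ depends only on the load.

Every $D\in\mathcal D_\bullet(\bar h)$ lies within $O(t)$ of $\mathcal D_\bullet(h)$. In the classical case, mix the two random rules. In the other cases, use $\Sigma_S(h)\succeq(1-t)\Sigma_S(\bar h)$ and take $(1-t)D$, adding the missing diagonal blocks in the quantum case. With (13) and (16), this yields
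$$\sup_{h\in\mathcal H^*(x^0)}c_\bullet(f_{x^0},h)\to-\Theta\kappa_\bullet/2$$
for every $x^0$. By (12), $W_\bullet\to-\Theta\kappa_\bullet/(2(1-\gamma))$, and Theorem 2 completes the proof. ∎

**TABLE I.** Finite-size loss coefficients from Theorem 3, rounded to three digits.

| $M$ | $d$ | $\kappa_{\rm sh}$ | $\kappa_{\rm cl}$ | $\kappa_{\rm qu}$ | $\kappa_{\rm ns}$ |
|---|---|---|---|---|---|
| 3 | 2 | 0.667 | 0.444 | 0.417 | 0.333 |
| 10 | 5 | 0.900 | 0.650 | 0.544 | 0.500 |
| 10 | 9 | 0.900 | 0.180 | 0.110 | 0.100 |

For $d=M-1$, the formulas become
$$\kappa_{\rm cl}=\frac{2(M-1)}{M^2},\qquad\kappa_{\rm qu}=\frac{M^2-M-1}{M(M-1)^2},\qquad\kappa_{\rm ns}=\frac1M .$$
As $M\to\infty$, entanglement halves the loss of the best classical team and asymptotically matches the best no-signalling team.

## VII. CONCLUSION

We have determined the $1/N$ term of the optimal value in mean field control with environment states for shared, classical, entangled and no-signalling teams. Entanglement replaces a discrete barycenter problem by its Gaussian counterpart. At a generic optimal rule, this is a strict improvement whenever randomized decisions in two different states interact.

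The results require twice continuously differentiable data and ideal quantum devices, and they give no rate for the $o(1/N)$ remainder. We leave open the case of Lipschitz data, where the correction can have order $N^{-1/2}$ and depends on more than covariances. Noisy state preparation and agent states that persist over time are further natural extensions.
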